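\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\NC}{\mathsf{NC}^1}
\newcommand{\qTC}{\mathsf{qTC}^0}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{\bfseries Semilinear heat equations with shallow initial values simulate deep neural networks}
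\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Feedforward and residual neural networks approximate solutions of semilinear heat equations with Lipschitz nonlinearities without the curse of dimensionality, but the known constructions for this class use an unbounded number of layers. We trace this to the equation itself. We construct one compactly supported $C^1$ nonlinearity such that, for every $T>0$, every neural network with $k$ layers and size $S$ is, up to an error $\varepsilon$ and an affine rescaling, a restriction of the time-$T$ solution for a bounded initial value with one hidden layer. The dimension, the rescaling, and the reciprocal volume of the set on which this happens are at most $\exp((k+\log(S/\varepsilon))^{O(1)})$. Consequently, for every $H$, networks of quasi-polynomial size with $H$ hidden layers approximate all solutions with shallow initial values in $L^2([0,1]^d)$ if and only if they approximate all networks of polylogarithmic depth. Such an $H$ exists if and only if $\NC$ has constant-depth threshold circuits of quasi-polynomial size. Unless this collapse occurs, networks of bounded depth with polynomially bounded weights do not overcome the curse of dimensionality for semilinear heat equations.
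\end{abstract}

\section{Introduction}

\subsection{The problem and the main result}

For $T\in(0,\infty)$ and a Lipschitz function $f\colon\R\to\R$ consider the equations
\begin{equation}\label{eq:pde}
 \partial_tu_d=\tfrac12\Delta u_d+f(u_d)\quad\text{on }(0,T]\times\R^d,
 \qquad u_d(0,\cdot)=g_d .
\end{equation}
Mukhammadiev \& Salimova \cite[Theorem~5.1]{MS} proved that, if the data have efficient network approximations, then residual neural networks (ResNets) with at most $\eta d^\eta\varepsilon^{-\eta}$ parameters approximate $u_d(T,\cdot)$ within $\varepsilon$ in $L^2([0,1]^d)$. They point out that the depth of their networks is unbounded, and they single out ridge sums, that is, shallow networks, as initial values. For such data and $f=0$, one hidden layer suffices, because a Monte Carlo average of translates of a shallow network is shallow. Does the nonlinear equation need depth, or only the proof?

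We answer this by a converse to their theorem. They represent solutions by deep networks, and we represent deep networks by solutions. Theorem~\ref{thm:main} provides a single $f_*\in C^1_c(\R)$ with the following properties.

\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item Let $F$ be any network on $\R^n$ with $k$ hidden layers and size $S$, let $\varepsilon\in(0,1]$, and let $\log_2d\ge(k+\log_2(S/\varepsilon))^C$. Then there is a bounded shallow network $g_d$ of size at most $d$ such that the solution of \eqref{eq:pde} with $f=f_*$ satisfies
\[
 \Big|\frac{u_d(T,x,z)-b}{\delta}-F(x)\Big|\le\varepsilon\qquad(x\in[0,1]^n,\ z\in K).
\]
Here $b$ is a constant, $\delta\ge1/d$, and $K\subseteq[0,1]^{d-n}$ is a box of volume at least $1/d$.
\item At quasi-polynomial size, the number of hidden layers needed for \eqref{eq:pde} in $L^2([0,1]^d)$ is exactly the number needed for arbitrary networks of polylogarithmic depth.
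\item This number is finite if and only if $\NC\subseteq\qTC$.
\end{enumerate}

The inclusion in (iii) says that Boolean formulas can be flattened to threshold circuits of constant depth and quasi-polynomial size. It is generally expected to be false. If it is false, then the theorem of \cite{MS} has no version of bounded depth, even with quasi-polynomially many parameters of quasi-polynomial magnitude. Statements (i)--(iii) themselves are unconditional, and (iii) shows that this lower bound cannot be derived from a weaker hypothesis. The function $f_*$ is a globally Lipschitz truncation in the sense of \cite{MS}, but it is built for the purpose. We make no claim about particular reactions such as that of Allen--Cahn.

\subsection{Rigorous approximation results for high-dimensional PDEs}

Polynomial parameter bounds for linear equations go back to Grohs et al.~\cite{GHJW}. Hutzenthaler et al.~\cite{HJKN} obtained them for \eqref{eq:pde} by writing one realization of the multilevel Picard (MLP) estimator of \cite{HJKNW} as a feedforward network. The method was extended to variable coefficients in \cite{CHW}, to space--time errors in \cite{AJKP}, to ResNets in \cite{MS}, and to ResNets for gradient-dependent nonlinearities by Neufeld \& Nguyen~\cite{NN}. Every Picard level adds layers in these constructions. None of these works bounds the required depth from below.

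Grohs et al.~\cite{GIJK} found functions for which deep networks avoid the curse of dimensionality and networks of small depth do not. Their targets are constructed directly and are not obtained from shallow data through a PDE.

\subsection{Depth and its approximation theory}

Eldan \& Shamir~\cite{ES} separated one hidden layer from two. The separations of Telgarsky~\cite{Tel} and Safran~\cite{Saf} apply to larger depths, but involve an exponentially large Lipschitz constant or domain. Vardi \& Shamir~\cite{VS} showed that, without such a scale, separations at larger depths imply open lower bounds for threshold circuits; see also \cite{KM}. Our passage between networks and circuits uses known tools: the discretization of Maass et al.~\cite{MSS}, Barrington's theorem~\cite{Bar}, and the randomization of group products used by Kilian~\cite{Kil}. Safran et al.~\cite{SRV} applied random self-reducibility to $L^2$ depth separation before.

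The new ingredient is the representation (i). Its main obstacle is smoothing. The error is measured at one positive time and against Lebesgue measure, and the heat flow damps any complicated function of $x$ which is produced long before that time. We therefore place the entire computation in the last instants. The initial value approximates a harmonic polynomial $G_1+\dots+G_\nu$, with one term for each layer. These terms vanish at the origin of some auxiliary variables to decreasing orders $m_1>\dots>m_\nu$. As one approaches this origin and the time $T$, they dominate one after another.

While $G_j$ dominates, its amplitude crosses the support of the $j$th bump of the nonlinearity. The term $G_{j+1}$ is then so small that it follows the linearized equation, whose potential depends on layer $j$. This writes layer $j+1$ into it. An odd symmetry makes all by-products of layer $j$ vanish to order $m_j$, so that they are negligible on the next scale.

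Quadratic gates acting on a cascade of scales appear in Tao's work on an averaged Navier--Stokes equation~\cite{Tao}. Passing between harmonic modes of different degrees is familiar from Meshkov's example in unique continuation~\cite{Mes}. Reaction--diffusion \emph{systems} which simulate Turing machines are constructed in \cite{Tur}. We use no result from these three works.

\section{A calculus of networks and circuits}

\paragraph{Notation conventions.}
We write $\abs\cdot$ for the Euclidean norm, $\abs\cdot_\infty$ for the maximum norm, and $P_t=e^{t\Delta/2}$ for the heat semigroup. A quantity is quasi-polynomial in $n$ if it is at most $2^{(\log n)^{O(1)}}$. All circuit classes are nonuniform.

\subsection{Neural networks}

\begin{definition}[Networks]\label{def:net}
A \emph{network}  on $\R^n$ with $k\in\N$ hidden layers consists of neurons arranged in $k$ layers. Each neuron applies a Lipschitz function, its \emph{activation}, to an affine function of the inputs and of the neurons in all earlier layers. The output is an affine function of the inputs and all neurons, and we identify the network with this function of the inputs.

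The \emph{size} is the least $S\ge2$ which bounds $n$, the number of neurons, the moduli of all weights and biases, and $\Lip(\sigma)$ and $\abs{\sigma(0)}$ for every activation $\sigma$. In an \emph{$a$-network} all activations equal $a$. A \emph{shallow network} is an $a$-network of the form $c_0+\sum_ic_i\,a(\langle\xi_i,x\rangle+b_i)$.
\end{definition}

All shortcut connections are thus allowed. Consider a ResNet in the sense of \cite{MS} whose branches have total depth $k$, and whose parameter count and weights are bounded by $S$. Multiplying out its shortcut matrices gives a network with at most $k$ hidden layers and size $S^{O(k)}$.

\begin{setting}[The activation]\label{set:a}
Let $a\colon\R\to\R$ be Lipschitz, and let $C_a$ be a constant with the following property. If $R\ge2$, $\max\{\Lip(\phi),\abs{\phi(0)}\}\le R$, and $\phi$ is constant on $(-\infty,-R]$ and on $[R,\infty)$, then some shallow network of size at most $R^{C_a}$ is within $1/R$ of $\phi$, uniformly on $\R$.
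\end{setting}

We assume this throughout. It holds for ReLU by linear interpolation. It holds for the admissible sigmoidal activations of \cite{MS}, such as $\tanh$, by \cite[Lemma~4.3]{MS} and the formulas for the weights in its proof.

\subsection{Quadratic circuits and threshold circuits}

\begin{definition}[Quadratic circuits]\label{def:quad}
Let $N=2^\nu>n$. A \emph{quadratic circuit of order $\nu$} on $\R^n$ consists of maps
\[
 Q^j\colon\R^N\to\R^N,\qquad Q^j(y)_c=\sum_{c',c''}Q^j_{c,c',c''}\,y_{c'}y_{c''}\qquad(1\le j<\nu)
\]
with $\abs{Q^j_{c,c',c''}}\le N$ such that the vectors $\bar y^1(x)=(1,x,0,\dots,0)$ and $\bar y^{j+1}(x)=Q^j(\bar y^j(x))$ lie in $[-N,N]^N$ for all $x\in[0,1]^n$. Its output is $\bar y^\nu_1(x)$.
\end{definition}

A \emph{threshold circuit} has Boolean inputs and gates $\mathbf 1\{\sum_ic_i\xi_i\ge c_0\}$ with integer coefficients. Its size is the number of gates plus the sum of the moduli of all coefficients. The class $\qTC$ consists of the sequences of Boolean functions with threshold circuits of bounded depth and quasi-polynomial size. The class $\NC$ consists of those with circuits of fan-in two and logarithmic depth.

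We use the following elementary stability property. For a network with $k$ hidden layers and size $S$ there is $B=S^{O(k)}$ such that, on the unit cube, all arguments of activations lie in $[-B+1,B-1]$. Changing all inputs, weights, biases, and activation values by at most $e\le1/B$ changes these arguments and the output by at most $Be$. Indeed, each layer multiplies magnitudes and errors by $S^{O(1)}$.

\begin{lemma}[Conversions]\label{lem:conv}
Let $F$ be a network on $\R^n$ with $k$ hidden layers and size $S$, and let $\varepsilon\in(0,1]$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item An $a$-network with $k$ hidden layers and size $(S/\varepsilon)^{O(k)}$ is uniformly within $\varepsilon$ of $F$ on $[0,1]^n$.
\item The same accuracy is attained by a quadratic circuit of any order $\nu\ge Ck^2\log(S/\varepsilon)$, where $C$ is universal.
\item For every $x^0\in[0,\frac12]^n$ there is a threshold circuit of depth $k+1$ and size $S^{O(k)}$ whose value at $\xi\in\{0,1\}^n$ is $1$ if $F(x^0+\xi/2)\ge\frac34$ and $0$ if $F(x^0+\xi/2)\le\frac14$.
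\end{enumerate}
\end{lemma}

The routine proof is in Appendix~\ref{app:conv}.

\section{Semilinear heat equations and Gaussian estimates}

\begin{setting}[The equation in reversed time]\label{set:pde}
Let $\Lip(f)\le L$ and let $g$ be continuous and of polynomial growth. By the solution $u$ of \eqref{eq:pde} with data $(f,g)$ we mean the unique continuous mild solution of polynomial growth; see \cite[Section~3]{MS}. Its time reversal $v(s)=u(T-s,\cdot)$ satisfies
\begin{equation}\label{eq:mild}
 v(s)=P_{t-s}v(t)+\int_s^tP_{\tau-s}f(v(\tau))\,d\tau\qquad(0\le s\le t\le T).
\end{equation}
Let $X$ be a standard Brownian motion with a deterministic starting point and natural filtration $(\cF_s)$. For a function $\phi$ of space and possibly time put
\[
 \norm\phi_{s,q}=\big(\E\abs{\phi(s,X_s)}^q\big)^{1/q},\qquad\norm\phi_s=\norm\phi_{s,2}.
\]
\end{setting}

Iterating \eqref{eq:mild} shows that two solutions with the same $f$ satisfy, pointwise,
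\begin{equation}\label{eq:stab}
 \abs{v(s)-\tilde v(s)}\le e^{L(t-s)}P_{t-s}\abs{v(t)-\tilde v(t)}.
\end{equation}
If $f\in C_c^\infty(\R)$ and $g$ is a polynomial, then $v$ is smooth with derivatives of polynomial growth.

\subsection{Two quantitative inputs}

\begin{lemma}[Gaussian estimates]\label{lem:gauss}
In Setting~\ref{set:pde}, let $0<s<t$, $q\ge2$, and $m\in\N$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\E[\phi(X_t)p(X_t)]=0$ for all polynomials $p$ of degree less than $m$, then $\norm{P_{t-s}\phi}_s\le(s/t)^{m/2}\norm\phi_t$.
\item If $t\ge(q-1)s$, then $\norm{P_{t-s}\phi}_{s,q}\le\norm\phi_t$.
\item $\norm{\nabla P_{t-s}\phi}_{s,q}\le(t-s)^{-1/2}\norm\phi_{t,q}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Logarithmic depth suffices]\label{lem:picard}
Let $f$ be Lipschitz, let $g$ be a shallow network on $\R^d$ of size $S$ with $\abs g\le1$, and let $\varepsilon\in(0,1]$. Then some network with $O(\log(2/\varepsilon))$ hidden layers and size $2^{O(\log^2(S/\varepsilon))}$ is within $\varepsilon$ of $u(T,\cdot)$ in $L^2([0,1]^d)$. The constants depend only on $f$ and $T$.
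\end{lemma}

The second lemma is a crude version of the results in \cite{HJKN,MS} which also controls the weights. Both lemmas are proved in Appendix~\ref{app:inputs}.

\section{Representation of quadratic circuits by solutions}\label{sec:repr}

\subsection{The nonlinearity and the initial value}

\begin{setting}[Scales and nonlinearity]\label{set:f}
Fix an odd $\varphi\in C^\infty(\R)$ which is supported in $\{1\le\abs t\le2\}$, is nonnegative and not identically zero on $(0,\infty)$, and satisfies $\abs{\varphi'}\le1$. For an integer $\nu\ge2$ and $1\le j\le\nu$ let
\begin{gather*}
 N=2^\nu,\quad l=2\nu,\quad r=\nu^{12},\quad\Lambda=2^{\nu^8},\quad
 h=2^{-\nu^{10}},\quad\theta=h^{1/200},\quad\omega=h^{\nu^3},\\
 m_j=\nu^8-j\nu^3,\qquad s_j=h^{2j},\qquad\alpha_1=2^{-\nu^{13}},\qquad\alpha_{j+1}=\alpha_j\omega^{j+1/2},\\
 A_j(s)=\alpha_js^{m_j/2},\qquad\delta_j=A_j(s_j),\qquad f_j(t)=h\delta_j\varphi(t/\delta_j).
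\end{gather*}
Put $f^{(\nu)}=f_1+\dots+f_\nu$ and
\begin{equation}\label{eq:fstar}
 f_*(t)=\sum_{\nu\ge2}f^{(\nu)}(t-2^{-\nu}).
\end{equation}
\end{setting}

Layer $j$ will act near the reversed time $s_j$, and $A_j$ will be its amplitude. By construction,
\begin{equation}\label{eq:ratio}
 \frac{A_{j+1}(s)}{A_j(s)}=\Big(\frac{h^{j+1/2}}{\sqrt s}\Big)^{\nu^3}.
\end{equation}
In particular $\delta_{j+1}=\delta_jh^{m_j-\nu^3/2}<\delta_j/2$, so the $f_j$ have disjoint supports. Hence $f^{(\nu)}$ is odd, smooth, and $h$-Lipschitz. The terms of \eqref{eq:fstar} are supported in the disjoint intervals $\abs{t-2^{-\nu}}\le4^{-\nu}$, and their Lipschitz constants tend to zero. Thus $f_*\in C^1_c(\R)$ and $\Lip(f_*)\le1$.

In the rest of this section $\nu$ is sufficiently large in terms of $T$, and $C$ denotes constants which depend only on $T$ and $\varphi$. We write $A\lesssim B$ for $A\le2^{C\nu^9}B$. Factors such as $N^{O(\nu)}$, $\Lambda^{O(l)}$, $T^{\pm m_j}$, and $\nu^{O(m_j)}$ are $\lesssim1$. Any fixed positive power of $h$ absorbs $2^{C\nu^9}$, and any fixed positive power of $\omega$ absorbs $h^{-C\nu^2}$.

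\begin{setting}[The initial value]\label{set:g}
Let a quadratic circuit of order $\nu$ on $\R^n$ be given. The space variables are $x\in\R^n$ and $\nu$ blocks
\[
 (z_j,\zeta_j',\zeta_j'')\in\mathbb C^r\times\R^{2l}\times\R^{2l}\qquad(1\le j\le\nu),
\]
where $\mathbb C=\R^2$. Let $\chi_1,\dots,\chi_N$ be distinct monomials on $\R^{2l}$, each a product of $l$ different coordinates. Define
\begin{gather*}
 B_j=\sum_{\iota=1}^r\operatorname{Re}z_{j,\iota}^{m_j},\qquad
 e_{j,c}=\chi_c(h^{-j}\zeta_j')+\chi_c(h^{-j}\zeta_j''),\qquad
 M_j[y]=\alpha_jB_j\Big(1+\theta\sum_{c=1}^Ny_ce_{j,c}\Big),\\
 \Pi_{j,c}=\sum_{c',c''}Q^j_{c,c',c''}\,\chi_{c'}(h^{-j}\zeta_j')\,\chi_{c''}(h^{-j}\zeta_j'')\qquad(j<\nu).
\end{gather*}
Let $\beta_j$ be the value of $B_j$ at a standard Gaussian vector in $\R^{2r}$, and set
\[
 \gamma_j=2\int_0^\Lambda\lambda^{4l+1}\,\E\big[(\lambda^{m_j}\beta_j)^2\varphi'''(\lambda^{m_j}\beta_j)\big]\,d\lambda,
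 \qquad\Gamma_j=h\theta^2s_j\gamma_j .
\]
These numbers are positive by Lemma~\ref{lem:gain} below. Put
\[
 G_1=M_1[\bar y^1(x)],\qquad G_{j+1}=M_{j+1}\big[(\Gamma_j^{-1}\Pi_{j,c})_{c\le N}\big].
\]
Let $v_j$ solve \eqref{eq:mild} with $f=f^{(\nu)}$ and $v_j(T)=G_1+\dots+G_j$. Let $v_0=0$ and $D_j=v_j-v_{j-1}$. Finally, fix $x^0\in[0,1]^n$ and start $X$ at $(x^0,0)$. Inside probabilities and expectations, functions are evaluated at $(s,X_s)$.
\end{setting}

The $G_j$ do not depend on $x^0$. They are harmonic, being sums of products of harmonic polynomials in disjoint groups of variables. The function $v_j$ depends only on time, on $x$, and on the first $j$ blocks. Gaussian moment bounds give
\begin{equation}\label{eq:mom}
 \E\beta_j^8\lesssim1,\qquad\norm{e_{j,c}}_{s,8}\lesssim(s/s_j)^{l/2},\qquad\norm{\Pi_{j,c}}_{s,8}\lesssim(s/s_j)^l .
\end{equation}
Moreover, $\alpha_jB_j(X_s)$ has the law of $A_j(s)\beta_j$.

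\begin{lemma}[The gain of one layer]\label{lem:gain}
We have $\PR(\abs{\beta_j}\le t)\le Ct^{1/4}$ for $t>0$, and $\gamma_j\gtrsim1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Write $m=m_j$ and assume $t\le1$. Let $R$ be the largest modulus of the $r$ complex Gaussian coordinates. Then
\begin{equation}\label{eq:R}
 \PR(R\le\rho)\le\rho^{2r}\qquad(\rho>0),
\end{equation}
so $\PR(R^m\le\sqrt t)\le t$. Conditionally on everything except the argument $\vartheta$ of the largest coordinate, $\beta_j$ is a constant plus $R^m\cos(m\vartheta)$ with $\vartheta$ uniform. It lies in $[-t,t]$ with conditional probability at most $C\sqrt{t/R^m}$. This gives the first claim.

Let $\mu=(4l+2)/m\in(0,\frac18)$, so that $\E\abs{\beta_j}^{-\mu}<\infty$. Extend the integral defining $\gamma_j$ to $(0,\infty)$. The substitution $\rho=\lambda^m\abs{\beta_j}$ and three integrations by parts give the value
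\[
 \frac2m\,\E\abs{\beta_j}^{-\mu}\int_0^\infty\rho^{\mu+1}\varphi'''(\rho)\,d\rho
 =\frac{2\mu(1-\mu^2)}m\,\E\abs{\beta_j}^{-\mu}\int_1^2\rho^{\mu-2}\varphi(\rho)\,d\rho .
\]
This is $\gtrsim1$ by Jensen's inequality and \eqref{eq:mom}. By the first claim, the added tail has modulus at most $C\int_\Lambda^\infty\lambda^{4l+1-m/4}\,d\lambda\le h$.
\end{proof}

Let $\cS_j$ be the space of polynomially growing functions of $x$ and the first $j$ blocks which have two symmetries:
\begin{itemize}
\item they are invariant under the rotation of any single coordinate $z_{i,\iota}$ by the angle $2\pi/m_i$;
\item they change sign when all coordinates $z_{i,\iota}$ are rotated simultaneously, each by $\pi/m_i$.
\end{itemize}
Then $\cS_{j-1}\subseteq\cS_j$ and $G_j\in\cS_j$. Since $f^{(\nu)}$ is odd, uniqueness gives $v_j(s)\in\cS_j$.

\begin{lemma}[Decay forced by symmetry]\label{lem:apriori}
Suppose that $D(s)=P_{T-s}D(T)+\int_s^TP_{t-s}R(t)\,dt$ with $D(T),R(t)\in\cS_j$. Then
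\begin{equation}\label{eq:weighted}
 \frac{\norm D_s}{A_j(s)}\le\frac{\norm D_T}{A_j(T)}+\int_s^T\frac{\norm R_t}{A_j(t)}\,dt\qquad(0<s\le T).
\end{equation}
Moreover,
\begin{equation}\label{eq:apriori}
 \norm{D_j}_{s,4}\le h^{-7\nu^2}A_j(s)\qquad(0<s\le T).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
Average a polynomial of degree less than $m_j$ over the rotations of the first kind in the blocks $i\le j$. The angular frequencies of the result in $z_{i,\iota}$ are multiples of $m_i\ge m_j$, so they are zero. The result is therefore invariant under the simultaneous rotation. The law of $X_t$ is invariant under all these rotations, so $\cS_j$ is orthogonal to all polynomials of degree less than $m_j$. Now Lemma~\ref{lem:gauss}(a) gives \eqref{eq:weighted}.

By \eqref{eq:mom} and Lemma~\ref{lem:gain}, $\norm{G_j}_{T,4}\lesssim h^{-6\nu^2-2\nu-2}A_j(T)$. The source term of $D_j$ is bounded by $h\abs{D_j}$. Thus \eqref{eq:weighted} and Gr\"onwall's inequality yield $\norm{D_j}_s\lesssim h^{-6\nu^2-2\nu-2}A_j(s)$. By \eqref{eq:stab} and Lemma~\ref{lem:gauss}(b), $\norm{D_j}_{s,4}\le C\norm{D_j}_{3s}$ for $s\le T/3$. For $s\ge T/3$, \eqref{eq:stab} gives $\norm{D_j}_{s,4}\le C\norm{G_j}_{T,4}$. This proves \eqref{eq:apriori}.
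\end{proof}

\subsection{Linearization}

We say that \emph{layer $j$ carries} a vector $y\in[-2N,2N]^N$ if
\begin{equation}\label{eq:carry}
 \norm{v_j-M_j[y]}_s\le h^{1/2}A_j(s)\qquad(0<s\le\Lambda^4s_j).
\end{equation}
We need to know that $v_j$ is rarely small, at a level far below the error in \eqref{eq:carry}. The large number $r$ of complex variables makes this possible.

\begin{lemma}[Anti-concentration]\label{lem:small}
If layer $j$ carries some vector, then
\[
 \int_0^{\Lambda^2s_j}\PR\big(\abs{v_j}\le3\omega^{1/6}A_j(s)\big)\,ds\le\omega^{1/7}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Write $v=v_j$, $A=A_j$, $m=m_j$, $q=\nu^4$, and $Z=v-\alpha_jB_j$. By \eqref{eq:mom} and \eqref{eq:carry}, $\norm v_s\lesssim A(s)$ and $\norm Z_s\lesssim\theta A(s)$ for $s\le\Lambda^4s_j$. Since $B_j$ is harmonic, $Z$ satisfies \eqref{eq:mild} with the source $f^{(\nu)}(v)$, which is bounded by $h\abs v$. Using \eqref{eq:stab}, Lemma~\ref{lem:gauss}, and $A(qs)\lesssim A(s)$, we obtain in turn
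\begin{align*}
 \norm v_{s,q}&\le C\norm v_{qs}\lesssim A(s)&&(qs\le\Lambda^4s_j),\\
 \norm Z_{s,q}&\le\norm Z_{qs}+h\int_s^{qs}\norm v_{t,q}\,dt\lesssim\theta A(s)&&(q^2s\le\Lambda^4s_j),\\
 \norm{\nabla Z}_{s,q}&\le\frac{\norm Z_{2s,q}}{\sqrt s}+h\int_s^{2s}\frac{\norm v_{t,q}}{\sqrt{t-s}}\,dt\lesssim\frac{\theta A(s)}{\sqrt s}&&(s\le\Lambda^2s_j).
\end{align*}
By Markov's inequality, $\abs{\nabla Z}\le A(s)\sqrt{\theta/s}$ outside an event of probability $\theta^{q/3}$. Next, $\abs{\nabla B_j}\ge m\max_\iota\abs{z_{j,\iota}}^{m-1}$. By \eqref{eq:R} we have $\alpha_j\abs{\nabla B_j}\ge2A(s)\sqrt{\theta/s}$ outside an event of probability $\theta^{r/(m-1)}\le\theta^q$. Therefore
\begin{equation}\label{eq:grad}
 \PR\big(\abs{\nabla v}^2<\theta A(s)^2/s\big)\le\omega\qquad(0<s\le\Lambda^2s_j).
\end{equation}

Let $2s\le\Lambda^2s_j$ and $\kappa=3\omega^{1/6}A(2s)$. Choose an even $\Phi\in C^2(\R)$ with $\Phi(0)=0$, $\abs{\Phi'}\le2\kappa$, and $\Phi''\ge\mathbf 1_{[-\kappa,\kappa]}$. The process $v(t,X_t)$ has drift $-f^{(\nu)}(v)$ and quadratic variation $\abs{\nabla v}^2dt$. It\^o's formula gives
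\[
 \frac12\int_s^{2s}\E\big[\mathbf 1_{\{\abs v\le\kappa\}}\abs{\nabla v}^2\big]\,dt
 \le2\kappa\norm v_{2s}+2\kappa h\int_s^{2s}\norm v_t\,dt\lesssim\omega^{1/6}A(s)^2 .
\]
Together with \eqref{eq:grad} this yields $\int_s^{2s}\PR(\abs v\le\kappa)\,dt\lesssim s\,\omega^{1/6}/\theta$. Sum over a dyadic decomposition of $(0,\Lambda^2s_j]\subseteq(0,1]$.
\end{proof}

Define the potentials
\[
 U_i(s)=\mathbf 1_{\{s\le\Lambda^2s_i\}}\,f_i'(v_i(s)),\qquad V_j=U_1+\dots+U_j,\qquad V_0=0 .
\]
We have $\abs{U_i}\le h$, and $U_i$ does not depend on the blocks after the $i$th. Since $f_i'$ is even, multiplication by $V_j$ preserves $\cS_{j+1}$.

\begin{lemma}[Linearization error]\label{lem:lin}
Let $1\le i\le j<\nu$, and suppose that layer $i$ carries some vector. Then $R_i=f_i(v_{j+1})-f_i(v_j)-U_iD_{j+1}$ satisfies
\[
 \int_0^T\frac{\norm{R_i}_s}{A_{j+1}(s)}\,ds\le h^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
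For $i'>i$ and $s\ge s_i$, \eqref{eq:ratio} gives $A_{i'}(s)\le\omega^{1/2}A_i(s)$. For $s\le s_i$, monotonicity gives $A_{i'}(s)\le\omega^{1/2}\delta_i$. By \eqref{eq:apriori}, the function $J=\abs{v_j-v_i}+\abs{v_{j+1}-v_i}$ therefore satisfies
\begin{equation}\label{eq:J}
 \norm J_{s,4}\le\omega^{1/3}\max\{A_i(s),\delta_i\}.
\end{equation}
Note also that $A_i(\Lambda^2s_i)=\Lambda^{m_i}\delta_i\ge h^{-\nu^6/2}\delta_i$. We distinguish three ranges of $s$.

\emph{Range 1: $A_i(s)\le\omega^{-1/6}\delta_i$.} Here $U_i=f_i'(v_i)$. Since $\abs{f_i''}\le C/\delta_i$, we have $\abs{R_i}\le C\abs{D_{j+1}}J/\delta_i$. H\"older's inequality, \eqref{eq:apriori}, and \eqref{eq:J} give $\norm{R_i}_s\le Ch^{-7\nu^2}\omega^{1/6}A_{j+1}(s)$.

\emph{Range 2: $A_i(s)>\omega^{-1/6}\delta_i$ and $s\le\Lambda^2s_i$.} We have $\abs{R_i}\le\abs{D_{j+1}}$. Moreover, $R_i=0$ unless one of $\abs{v_i},\abs{v_j},\abs{v_{j+1}}$ is at most $2\delta_i$. In that case $\abs{v_i}\le3\omega^{1/6}A_i(s)$ or $J>\omega^{1/6}A_i(s)$. The latter event has probability at most $\omega^{2/3}$ by \eqref{eq:J}. Hence
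\[
 \frac{\norm{R_i}_s}{A_{j+1}(s)}\le h^{-7\nu^2}\Big(\PR\big(\abs{v_i}\le3\omega^{1/6}A_i(s)\big)+\omega^{2/3}\Big)^{1/4}.
\]
By Lemma~\ref{lem:small} and H\"older's inequality, this range contributes at most $2h^{-7\nu^2}\omega^{1/28}$.

\emph{Range 3: $s>\Lambda^2s_i$.} Here $U_i=0$, so $\abs{R_i}\le\delta_i$. By \eqref{eq:ratio}, $A_{j+1}(s)\ge h^{\nu^5}A_i(s)\ge\delta_i/\omega$. This range contributes at most $T\omega$.
\end{proof}

\subsection{The layer recursion}

\begin{lemma}[One quadratic layer]\label{lem:gate}
Suppose that layer $j<\nu$ carries $y$. Define $y'\in\R^N$ by
\begin{equation}\label{eq:next}
 y_c'=\frac1{\Gamma_j}\int_0^{\Lambda^2s_j}\E[U_j\Pi_{j,c}]\,ds .
\end{equation}
Then $\abs{y'-Q^j(y)}_\infty\le\theta^{3/4}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
For all $\rho,t\in\R$,
\begin{equation}\label{eq:taylor}
 \big|\varphi'(\rho(1+t))-\varphi'(\rho)-t\rho\varphi''(\rho)-\tfrac12t^2\rho^2\varphi'''(\rho)\big|\le C\abs t^3 .
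\end{equation}
For $\abs t\le\frac12$ this is Taylor's formula, since the left side vanishes unless $\abs\rho\le4$. For $\abs t>\frac12$ each term can be bounded separately.

Let $s=\lambda^2s_j$ with $\lambda\le\Lambda$. Put $\rho=\alpha_jB_j/\delta_j$ and $Y=\sum_cy_ce_{j,c}$. Then $v_j/\delta_j=\rho(1+\theta Y+e)$, where $e=(v_j-M_j[y])/(\alpha_jB_j)$. By Lemma~\ref{lem:gain} and \eqref{eq:carry},
\[
 \PR(\abs e>h^{1/8})\le\PR(\abs{\beta_j}\le h^{1/4})+\PR\big(\abs{v_j-M_j[y]}>h^{3/8}A_j(s)\big)\le Ch^{1/16}.
\]
Apply \eqref{eq:taylor} off this event and H\"older's inequality on it. Since $\norm Y_{s,8}\lesssim1$ and $h^{1/64}\le\theta^3$, we obtain
\[
 \big\|\varphi'(v_j/\delta_j)-\varphi'(\rho)-\theta Y\rho\varphi''(\rho)-\tfrac12\theta^2Y^2\rho^2\varphi'''(\rho)\big\|_s\lesssim\theta^3 .
\]
The variable $\rho$ has the law of $\lambda^{m_j}\beta_j$ and is independent of $(Y,\Pi_{j,c})$. The $\chi_c$ are centered and orthonormal for the standard Gaussian measure, and $\zeta_j',\zeta_j''$ are independent. Hence
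\[
 \E[\Pi_{j,c}]=\E[Y\Pi_{j,c}]=0,\qquad\E[Y^2\Pi_{j,c}]=2\lambda^{4l}Q^j(y)_c .
\]
Since $U_j=h\varphi'(v_j/\delta_j)$, it follows that
\[
 \big|\E[U_j\Pi_{j,c}]-h\theta^2\lambda^{4l}\,\E[\rho^2\varphi'''(\rho)]\,Q^j(y)_c\big|\lesssim h\theta^3 .
\]
Integrate with $ds=2s_j\lambda\,d\lambda$. The main term becomes $\Gamma_jQ^j(y)_c$. The error is $\lesssim h\theta^3s_j\lesssim\theta\Gamma_j$ by Lemma~\ref{lem:gain}.
\end{proof}

Let $w^*$ be the following point in the auxiliary variables. The coordinate $\operatorname{Re}z_{\nu,1}$ and the $l$ coordinates of $\zeta_\nu'$ which occur in $\chi_1$ equal $h^\nu$. All other coordinates are zero.

\begin{proposition}[Representation of a quadratic circuit]\label{prop:repr}
In Setting~\ref{set:g}, for every $x^0\in[0,1]^n$,
\[
 \big|v_\nu(0,x^0,w^*)-\delta_\nu-\theta\delta_\nu\,\bar y^\nu_1(x^0)\big|\le\theta^{3/2}\delta_\nu .
\]
\end{proposition}

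\begin{proof}[Proof of Proposition~\ref{prop:repr}]
We show by induction that layer $j$ carries a vector $y^j$ with
\begin{equation}\label{eq:yerr}
 \abs{y^j-\bar y^j(x^0)}_\infty\le N^{6j}\theta^{3/4}\le\theta^{2/3}.
\end{equation}
Let $0\le j<\nu$ and assume this for the layers $1,\dots,j$. If $j=0$, put $y^1=\bar y^1(x^0)$. Otherwise define $y^{j+1}$ by \eqref{eq:next}. The map $Q^j$ is $N^5$-Lipschitz on $[-2N,2N]^N$ in the maximum norm. So Lemma~\ref{lem:gate} gives \eqref{eq:yerr} for $j+1$, and $y^{j+1}\in[-2N,2N]^N$. It remains to prove \eqref{eq:carry}. The induction hypothesis contains no implicit constants, so these do not accumulate.

Let $L$ solve the linear equation $L(s)=P_{T-s}G_{j+1}+\int_s^TP_{t-s}(V_jL)(t)\,dt$.

\smallskip
\emph{Step 1: The linear equation.} We claim that
\begin{equation}\label{eq:L}
 \norm{L-M_{j+1}[y^{j+1}]}_s\lesssim h\theta^{-1}A_{j+1}(s)\qquad(0<s\le\Lambda^4s_{j+1}).
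\end{equation}
For $j=0$ we have $L=G_1$, and the claim follows from $\norm{\bar y_c^1-y_c^1}_s\le\sqrt s\lesssim h$.

Let $j\ge1$. The functions $V_j$ and $\Pi_{j,c}$ do not depend on block $j+1$, and $B_{j+1}$ and $B_{j+1}e_{j+1,c}$ are harmonic. The Feynman--Kac formula therefore gives
\begin{equation}\label{eq:factor}
 L=\alpha_{j+1}B_{j+1}\Big(\psi_0+\frac\theta{\Gamma_j}\sum_{c=1}^N\psi_ce_{j+1,c}\Big),
\end{equation}
where, with potentials integrated along $X$,
\[
 \psi_0(s,X_s)=\E\big[e^{\int_s^TV_j}\,\big|\,\cF_s\big],\qquad
 \psi_c(s,X_s)=\E\big[e^{\int_s^TV_j}\,\Pi_{j,c}(X_T)\,\big|\,\cF_s\big].
\]
Clearly $\abs{\psi_0-1}\le C\nu h$.

Put $\bar s=\Lambda^2s_j>s$. The process $\Pi_{j,c}(X_t)$ is a martingale driven by block $j$. The potential $V_{j-1}$ does not depend on this block, and $U_j$ vanishes after time $\bar s$. Consequently,
\[
 \psi_c(s,X_s)=\E\big[e^{\int_s^TV_{j-1}}\,\big|\,\cF_s\big]\,\Pi_{j,c}(X_s)
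 +\E\Big[e^{\int_s^TV_{j-1}}\big(e^{\int_s^{\bar s}U_j}-1\big)\Pi_{j,c}(X_{\bar s})\,\Big|\,\cF_s\Big].
\]
By \eqref{eq:mom}, the first term has $L^2$-norm $\lesssim h^{2l}\le h^2s_j$. In the second term, the factor in front of $\Pi_{j,c}$ differs from $\int_s^{\bar s}U_j$ by at most $C\nu h^2\bar s$. Up to an $L^2$-error $\lesssim h^2s_j$, the martingale property thus turns this term into
\[
 \int_s^{\bar s}\E\big[(U_j\Pi_{j,c})(t,X_t)\,\big|\,\cF_s\big]\,dt .
\]
Here $\norm{U_j\Pi_{j,c}}_t\lesssim h$. By Lemma~\ref{lem:gauss}(a) with $m=1$, removing the conditioning costs $\lesssim h\int_s^{\bar s}\sqrt{s/t}\,dt\lesssim h^2s_j$. Extending the integral to $(0,\bar s)$ then costs $\lesssim hs\lesssim h^2s_j$. By \eqref{eq:next} we arrive at
\[
 \norm{\psi_c-\Gamma_jy_c^{j+1}}_s\lesssim h^2s_j\lesssim h\theta^{-2}\Gamma_j .
\]
The $\psi_c$ are independent of block $j+1$, so \eqref{eq:factor} and \eqref{eq:mom} imply \eqref{eq:L}.

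\smallskip
\emph{Step 2: The nonlinear equation.} The difference $Z=D_{j+1}-L$ vanishes at time $T$. Its source term lies in $\cS_{j+1}$ and equals
\[
 V_jZ+\sum_{i\le j}R_i+R_>,\qquad R_>=\sum_{i>j}\big(f_i(v_{j+1})-f_i(v_j)\big),
\]
with $R_i$ as in Lemma~\ref{lem:lin}. For $t\ge s_{j+1}$ we have $\abs{R_>}\le2h\delta_{j+1}\le2hA_{j+1}(t)$. For $t\le s_{j+1}$ we have $\abs{R_>}\le h\abs Z+h\abs L$, and $\norm L_t\lesssim A_{j+1}(t)$ by \eqref{eq:L}. Now \eqref{eq:weighted}, Lemma~\ref{lem:lin}, and Gr\"onwall's inequality with coefficient $(\nu+1)h\le1$ give
\[
 \norm Z_s\lesssim hA_{j+1}(s)\qquad(0<s\le T).
\]
For $i\le j$ and $s\le\Lambda^4s_{j+1}$, \eqref{eq:ratio} gives $A_i(s)\le\omega^{1/3}A_{j+1}(s)$. Thus $\norm{v_j}_s\le hA_{j+1}(s)$ for these $s$, by \eqref{eq:apriori}. Since $v_{j+1}=v_j+L+Z$, layer $j+1$ carries $y^{j+1}$. This completes the induction.

\smallskip
\emph{Step 3: Reading the output.} Let $w=(x^0,w^*)$ and $M=M_\nu[y^\nu]$. Then $M$ is harmonic and $M(w)=\delta_\nu(1+\theta y_1^\nu)$. Since $\abs{w^*}^2=(l+1)s_\nu$, the Gaussian law with mean $w$ and covariance $s_\nu\mathrm{Id}$ has a density of $L^2$-norm $e^{(l+1)/2}$ with respect to the law of $X_{s_\nu}$. Hence $P_{s_\nu}\abs\phi(w)\lesssim\norm\phi_{s_\nu}$ for every $\phi$. By \eqref{eq:mild}, \eqref{eq:stab}, and \eqref{eq:carry},
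\[
 \abs{v_\nu(0,w)-M(w)}\le P_{s_\nu}\abs{v_\nu(s_\nu)-M}(w)+Ch\,P_{s_\nu}\abs{v_\nu(s_\nu)}(w)\lesssim h^{1/2}\delta_\nu .
\]
Together with \eqref{eq:yerr} this proves the proposition.
\end{proof}

\section{Main theorem}

We call $(g_d)_{d\in\N}$ \emph{admissible} if each $g_d$ is a shallow network on $\R^d$ with $\abs{g_d}\le1$ and the sizes grow at most polynomially in $d$. We call $(u_d)_{d\in\N}$ \emph{$H$-approximable} if there is $\eta$ such that, for all $d\in\N$ and $\varepsilon\in(0,1]$, some $a$-network $\Psi$ with at most $H$ hidden layers satisfies
\[
 \operatorname{size}(\Psi)\le2^{(\log_2(4d/\varepsilon))^\eta},\qquad
 \Big[\int_{[0,1]^d}\abs{u_d(T,x)-\Psi(x)}^2\,dx\Big]^{1/2}\le\varepsilon .
\]
This size bound is weaker than the polynomial one which defines the absence of the curse of dimensionality.

\begin{theorem}[Semilinear heat equations simulate deep networks]\label{thm:main}
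Let $f_*$ be given by \eqref{eq:fstar}, let $T\in(0,\infty)$, and let $a$ be as in Setting~\ref{set:a}. For a network $F$ with $k$ hidden layers and size $S$ and for $\varepsilon\in(0,1]$ put $\ell(F,\varepsilon)=k+\log_2(S/\varepsilon)$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item There is $C\in\N$, depending only on $T$ and $a$, with the following property. For every network $F$ on $\R^n$, every $\varepsilon\in(0,1]$, and every $d\ge2^{\ell(F,\varepsilon)^C}$ there are a shallow network $g$ on $\R^d$ of size at most $d$ with $\abs g\le1$, numbers $b\in[0,1]$ and $\delta\in[1/d,1]$, and a box $K\subseteq[0,1]^{d-n}$ of volume at least $1/d$ such that the solution with data $(f_*,g)$ satisfies
\[
 \abs{u(T,x,z)-b-\delta F(x)}\le\varepsilon\delta\qquad(x\in[0,1]^n,\ z\in K).
\]
\item For every $H\in\N$ the following statements are equivalent.
\begin{enumerate}[label=\textup{(\Alph*)}]
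\item For every Lipschitz $f$ and all admissible initial values, the solutions of \eqref{eq:pde} are $H$-approximable.
\item The same holds for the single nonlinearity $f=f_*$.
\item There is $\eta$ such that, for every network $F$ and every $\varepsilon\in(0,1]$, some $a$-network with at most $H$ hidden layers and size at most $2^{\ell(F,\varepsilon)^\eta}$ is within $\varepsilon$ of $F$ in $L^2$ of the unit cube.
\end{enumerate}
\item If $\NC\subseteq\qTC$, then these statements hold for some $H$. Conversely, there is one admissible family $(g_d^*)$ with the following property: if the solutions with data $(f_*,g_d^*)$ are $H$-approximable for some $H$, then $\NC\subseteq\qTC$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} By Lemma~\ref{lem:conv}(b), $F$ is within $\varepsilon/2$ of a quadratic circuit of some order $\nu=O(\ell(F,\varepsilon)^3)$. We may take $\nu$ large in terms of $T$ and $a$, with $2^{-\nu}\le\varepsilon/2$. Apply Section~\ref{sec:repr} to this circuit. It uses $p\le3\nu^{13}$ auxiliary real variables. Put $\delta=\theta\delta_\nu\ge2^{-\nu^{20}}$ and $b=2^{-\nu}+\delta_\nu$.

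The polynomial $G=G_1+\dots+G_\nu$ has degree at most $\nu^8$ and $2^{O(\nu)}$ monomials. The moduli of its coefficients sum to $\lesssim\alpha_1h^{-7\nu^2}$. Apply the polarization identity
\[
 w_1\cdots w_m=\frac1{2^mm!}\sum_{\sigma\in\{\pm1\}^m}\sigma_1\cdots\sigma_m\Big(\sum_i\sigma_iw_i\Big)^m
\]
to each monomial, allowing repeated variables. This gives $G(w)=\sum_i\lambda_i\langle\xi_i,w\rangle^{n_i}$ with $\lesssim1$ terms, where $n_i\le\nu^8$, $\norm{\xi_i}_{\ell^1}\le\nu^8$, and $\sum_i\abs{\lambda_i}\le2^{-\nu^{13}/2}$.

Make each profile $t\mapsto t^{n_i}$ constant beyond $\pm2^\nu$. It is then bounded by $2^{\nu^9}$. Approximate it by Setting~\ref{set:a} with $R=2^{\nu^{21}}$. We obtain a shallow network $\tilde g$ of size $2^{O(\nu^{21})}$ with
\[
 \abs{\tilde g}\le8^{-\nu}\ \text{ on }\R^{n+p},\qquad P_T\abs{\tilde g-G}\le2^{-\nu^{21}}\ \text{ on }[0,1]^{n+p}.
\]
For the second bound, note that under $P_T$ each linear form is Gaussian with mean at most $\nu^8$ in modulus and variance at most $T\nu^{16}$. The truncation therefore costs less than $\exp(-2^\nu)$.

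Let $\tilde u$ be the solution with data $(f^{(\nu)},\tilde g)$. By \eqref{eq:stab}, $\abs{\tilde u}\le4^{-\nu}$. Hence $u=2^{-\nu}+\tilde u$ is the solution with data $(f_*,g)$, where $g=2^{-\nu}+\tilde g$. Again by \eqref{eq:stab}, $\abs{\tilde u(T)-v_\nu(0)}\le e^T2^{-\nu^{21}}$ on the unit cube, and $\Lip(u(T,\cdot))\le e^T\Lip(g)\le2^{O(\nu^{21})}$. Proposition~\ref{prop:repr} now gives
\[
 \abs{u(T,x,z)-b-\delta\bar y_1^\nu(x)}\le2^{-\nu}\delta\qquad\big(x\in[0,1]^n,\ z\in w^*+[0,2^{-\nu^{22}}]^p\big).
\]
This cube lies in $[0,1]^p$ and has volume at least $2^{-3\nu^{35}}$. Adding unused coordinates proves (i) for all $d\ge2^{\nu^{36}}$.

\smallskip
\emph{A transfer principle.} For an integer $\ell\ge2$ put $d_\ell=2^{(\ell+1)^C}$, where we may assume $C\ge2$. Let $\ell(F,\varepsilon)\le\ell$, and apply (i) with accuracy $\varepsilon/2$ and $d=d_\ell$. Suppose that an $a$-network $\Psi$ of size $S'$ is within $d^{-2}$ of $u(T,\cdot)$ in $L^2([0,1]^d)$. Then for some $z\in K$ the error in $L^2([0,1]^n)$ is at most $d^{-3/2}$. Thus
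\begin{equation}\label{eq:transfer}
 \big\|\delta^{-1}(\Psi(\cdot,z)-b)-F\big\|_{L^2([0,1]^n)}\le d^{-1/2}+\varepsilon/2\le\varepsilon .
\end{equation}
The network on the left has as many hidden layers as $\Psi$ and size $(S'd)^{O(1)}$.

\smallskip
\emph{Part (ii).} Lemma~\ref{lem:picard} shows that (C) implies (A), and (A) trivially implies (B).

Assume (B). Let $N_\ell\in[2,\infty]$ be the supremum, over all pairs with $\ell(F,\varepsilon)\le\ell$, of the size needed to approximate $F$ within $\varepsilon$ by an $a$-network with at most $H$ hidden layers. For each $\ell$ choose a pair which needs size at least $\min\{N_\ell/2,2^{2^\ell}\}$. Let $g_{d_\ell}$ be the corresponding initial value, and let $g_d=0$ in all other dimensions. This family is admissible. By (B) and \eqref{eq:transfer}, $\min\{N_\ell/2,2^{2^\ell}\}\le2^{\ell^{O(1)}}$. Hence $N_\ell\le2^{\ell^{O(1)}}$ for large $\ell$, and by monotonicity for all $\ell$. This is (C).

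\smallskip
\emph{Part (iii).} The word problem of length $w$ asks for the product of $w$ elements of the symmetric group $S_5$. It belongs to $\NC$. Barrington's theorem~\cite{Bar} states that the value of a circuit with fan-in two and depth $D$ is determined by a product of at most $4^D$ elements of $S_5$, each of which depends on one input bit. So $\NC\subseteq\qTC$ holds if and only if the word problem belongs to $\qTC$.

Assume this inclusion, and let $\ell=\ell(F,\varepsilon)$. By the stability property preceding Lemma~\ref{lem:conv}, $F$ can be evaluated within $\varepsilon/3$ in fixed-point arithmetic with $O(\ell^2)$ bits per number. Each elementary operation, including an activation, is a function of $O(\ell^2)$ bits and so has circuits of fan-in two and depth $O(\ell^2)$. Hence every output bit has depth $\ell^{O(1)}$ as a function of the leading input digits. By Barrington's theorem it has threshold circuits of a fixed depth and size $2^{\ell^{O(1)}}$.

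Replace the digit functions by piecewise linear functions with values in $[0,1]$ and slopes $2^{\ell^{O(1)}}$. Replace each gate $\mathbf 1\{t\ge0\}$ by $\min\{1,\max\{0,t+1\}\}$, which agrees with it on the integers. The output remains bounded by $2^{O(\ell^2)}$. It changes only where a digit function changes, and this set can be made so small that the $L^2$-change is at most $\varepsilon/3$. Lemma~\ref{lem:conv}(a) now gives (C) with a fixed $H$.

For the converse, let $w$ be a power of two. Encode the elements of $S_5$ by the residues modulo $120$ of integers with $\log_2(256w)$ binary digits. Let $\mathcal C_w$ be the Boolean function which receives $w$ such codes and three further bits. These three bits select one bit of an eight-bit name of the product, which $\mathcal C_w$ returns. This function has circuits of fan-in two and depth $O(\log w)$.

Using piecewise linear gates as above, we obtain a $[0,1]$-valued network $F_w$ with $\ell(F_w,\frac1{100})=O(\log w)$ which equals $\mathcal C_w((\mathbf 1\{x_i\ge\frac12\})_i)$ outside a subset of the cube of measure $10^{-5}$. Let $g_d^*$ be the initial value which the transfer principle assigns to $(F_w,\frac1{100})$, using distinct dimensions $d=2^{(\log w)^{O(1)}}$. Put $g_d^*=0$ in all other dimensions.

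Suppose that the solutions are $H$-approximable. By \eqref{eq:transfer}, a network $\Psi_w$ with at most $H$ hidden layers and size quasi-polynomial in $w$ is within $\frac1{100}$ of $F_w$. Write $x=x^0+\xi/2$ with $x^0\in[0,\frac12)^n$ and $\xi\in\{0,1\}^n$. For some $x^0$ and uniformly distributed $\xi$,
\begin{equation}\label{eq:bool}
 \E\abs{\Psi_w(x^0+\xi/2)-\mathcal C_w(\xi)}^2\le50^{-2}.
\end{equation}
Lemma~\ref{lem:conv}(c) gives a threshold circuit of depth at most $H+1$ and quasi-polynomial size which agrees with $\mathcal C_w$ on at least $99\%$ of the inputs.

Given any word $(\pi_1,\dots,\pi_w)$, let $\rho_0$ be the identity and let $\rho_1,\dots,\rho_w\in S_5$ be independent and uniform. The word $(\rho_{i-1}^{-1}\pi_i\rho_i)_{i\le w}$ is uniformly distributed and has product $\pi_1\cdots\pi_w\rho_w$. Choose a uniformly random code for each of its letters. The resulting string has density at most $(1-\frac{120}{256w})^{-w}\le2$ with respect to the uniform distribution. Eight copies of the circuit, followed by multiplication by $\rho_w^{-1}$, thus give $\pi_1\cdots\pi_w$ with probability at least $0.84$.

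The bitwise majority of $O(w)$ independent trials fails with probability less than $120^{-w}$. So one choice of the randomness works for all words. Once it is fixed, encoding and decoding are functions of boundedly many bits. Hence the word problem belongs to $\qTC$.
\end{proof}

\section{Consequences and examples}

\begin{remark}[ResNets of bounded depth]
Let $a$ be an admissible sigmoidal activation. By \cite[Corollary~4.5]{MS}, the data $(f_*,g_d^*)$ satisfy \cite[Setting~4.1]{MS}. Hence \cite[Theorem~5.1(i)]{MS} provides ResNets with polynomially many parameters. Unless $\NC\subseteq\qTC$, no ResNets with a bounded number of blocks of bounded depth, quasi-polynomially many parameters, and quasi-polynomial weights attain the accuracy $d^{-2}$ for all $d$. The number of ridge terms in $g_d^*$ grows with $d$, in contrast to \cite[Theorem~5.1(ii)]{MS}.
\end{remark}

\begin{remark}[Slowly growing depth]
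The last part of the proof also applies when $H$ depends on $d$. Suppose that networks of quasi-polynomial size with $(\log d)^{o(1)}$ hidden layers attain the accuracy $d^{-2}$ for the data $(f_*,g_d^*)$. Then formulas of size $w$ have threshold circuits of quasi-polynomial size and depth $(\log w)^{o(1)}$, whereas the standard construction has depth of order $\log w/\log\log w$. Barring such an improvement, the logarithmic depth in Lemma~\ref{lem:picard} can at best be replaced by a smaller power of the logarithm.
\end{remark}

\begin{remark}[Unrestricted weights]
Some restriction on the weights is needed for general activations, since Maiorov \& Pinkus~\cite{MP} constructed a sigmoidal activation for which $O(d)$ neurons in two hidden layers are universal. For ReLU none is needed. Maass~\cite{Maa} proved that Boolean functions computed by networks of bounded depth with polynomially many piecewise linear neurons and arbitrary real weights have threshold circuits of bounded depth and polynomial size. After padding the input, this replaces Lemma~\ref{lem:conv}(c). So for ReLU the converse in Theorem~\ref{thm:main}(iii) holds with the number of parameters in place of the size.
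\end{remark}

Unconditional lower bounds for Boolean functions transfer to the PDE in the same way.

\begin{corollary}[One hidden layer]\label{cor:one}
There are admissible initial values and $c>0$ such that, for $f=f_*$ and infinitely many $d$, every $a$-network with one hidden layer which is within $d^{-2}$ of $u_d(T,\cdot)$ in $L^2([0,1]^d)$ has size at least $\exp(\exp((\log d)^c))$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
We use the argument of Hajnal et al.~\cite{HMPST}. Replace $\mathcal C_w$ by the inner product modulo two of $\xi,\xi'\in\{0,1\}^w$. A network of size $S'$ then yields \eqref{eq:bool} for a network $\Psi_w$ with one hidden layer and size $S=(S'd)^{O(1)}$. Its correlation with $(-1)^{\langle\xi,\xi'\rangle}$ has modulus at least $\frac14$ for large $w$.

Each neuron, and also the affine part of the output, has the form $\sigma(p(\xi)+q(\xi'))$. Rounding $p$ to multiples of $2^{-w/4}$ changes it by at most $S2^{-w/4}$. It also splits it into $S^{O(1)}2^{w/4}$ products of a function of $\xi$ and a function of $\xi'$. By orthogonality of the Hadamard matrix, each product has correlation at most $S^{O(1)}2^{-w/2}$. Thus $\frac14\le S^{O(1)}2^{-w/4}$, while $\log d=(\log w)^{O(1)}$.
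\end{proof}

\section{Conclusion}

With one fixed nonlinearity and shallow initial values, the semilinear heat equation produces every network of polylogarithmic depth at quasi-polynomial cost, at a prescribed time and on a set which the $L^2([0,1]^d)$-norm detects. Removing layers from its approximations is therefore exactly as hard as removing them from such networks. We have not optimized the exponents. Three questions are left open: whether the number of levels in the MLP recursion is of optimal order, whether a simple nonlinearity such as $\max\{u,0\}$ has the same property, and which statement about circuits is equivalent to bounded depth at polynomial size.

\appendix

\section{Proofs of the quantitative inputs}\label{app:inputs}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
After centering and scaling $X_s$ and $X_t$, the operator $P_{t-s}$ is the Mehler operator with correlation $\sqrt{s/t}$. It multiplies Hermite polynomials of degree $m$ by $(s/t)^{m/2}$, which gives (a). Part (b) is Nelson's hypercontractive inequality~\cite{Nel}. Gaussian integration by parts and the Cauchy--Schwarz inequality give $\abs{\nabla P_\tau\phi}\le\tau^{-1/2}(P_\tau\phi^2)^{1/2}$. Jensen's inequality then gives (c).
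\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:picard}]
Let $L=\Lip(f)$, $Y_0=0$, and
\[
 Y_i(t,x)=\frac1M\sum_{\iota=1}^M\Big[g(x+\sqrt t\,Z_\iota)+t\,f\Big(Y_{i-1}^\iota\big(t\tau_\iota,\,x+\sqrt{t-t\tau_\iota}\,Z_\iota\big)\Big)\Big].
\]
Here the $Z_\iota$ are standard Gaussian, the $\tau_\iota$ are uniform on $[0,1]$, the $Y_{i-1}^\iota$ are copies of $Y_{i-1}$, and all of these are independent. There is $C=C(f,T)\ge1$ with $\abs u\le C$ and $\abs{Y_i}\le C^i$, and the same bound $C^i$ holds for each summand. Splitting into variance and bias shows that $e_i(t)=\sup_x(\E\abs{Y_i(t,x)-u(t,x)}^2)^{1/2}$ satisfies $e_i(t)\le C^iM^{-1/2}+L\int_0^te_{i-1}$. Hence
\[
 e_k(T)\le e^{LT}C^kM^{-1/2}+C(LT)^k/k!\le\varepsilon/2
\]
for suitable $k=O(\log(2/\varepsilon))$ and $M=(2/\varepsilon)^{O(1)}$.

The estimator uses at most $d(2M)^k$ scalar Gaussian variables. By Markov's inequality, some realization has $L^2([0,1]^d)$-error at most $\varepsilon$ and all these variables bounded by $4d(2M)^k$. This realization of $Y_k(T,\cdot)$ is a network with activations $a$ and $f$, at most $k$ hidden layers, and the asserted size.
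\end{proof}

\section{Proof of the conversion lemma}\label{app:conv}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
Let $B=S^{O(k)}$ be as in the stability property. It suffices to approximate each activation on $[-B,B]$ within $\varepsilon/B$.

(a) Make each activation constant beyond $\pm B$ and apply Setting~\ref{set:a} with $R=(S/\varepsilon)^{O(k)}$. Merging adjacent affine maps preserves the number of hidden layers.

(b) By Jackson's theorem, polynomials of degree $D=(S/\varepsilon)^{O(k)}$ attain the required accuracy. Expand them in the Chebyshev polynomials $T_i(t/B)$. The coefficients are $O(SB)$, and $\abs{T_i}\le1$ on $[-1,1]$. The identities $T_{2i}=2T_i^2-1$ and $T_{2i+1}=2T_iT_{i+1}-T_1$ compute all $T_i$ with $i\le D$ in $O(\log D)$ parallel steps. Keep one coordinate equal to $1$ until the last step. Then these steps, affine maps, and the copying of earlier values are all homogeneous quadratic maps. There are $O(k\log D)$ steps in total. The width, the coefficients, and the values are $(S/\varepsilon)^{O(k)}$. Larger orders are reached by copying and by adding zero coordinates.

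(c) Substitute $x=x^0+\xi/2$ and take an integer $R=S^{O(k)}$ which is large enough. Round all weights and biases to multiples of $1/R$. Replace each activation on $[-B,B]$ by a right-continuous staircase whose jump points and values are multiples of $1/R$. This changes the output by less than $\frac14$. Each neuron is now an affine combination of $O(BR)$ threshold gates. Compare the output with $\frac12$ and clear denominators.
\end{proof}

\end{document}
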